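# The Price of Sparsity in Certified Roundoff Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the roundoff error of a polynomial program with $n$ inputs in a box is governed by the maximum $\lambda$ of $|s_1|+\dots+|s_m|$, with one polynomial $s_j$ per rounding. The sparse Krivine-Stengle method of Magron, Rocca and Dang, like the sparse sum-of-squares method before it, bounds $\lambda$ using nonnegative polynomials that each involve a single error variable. We prove limits for every certificate of this shape, however nonnegativity is established. For explicit quadratic $s_j$, certificates of degree $k$ overestimate $\lambda$ by a factor of at least $(n/k^2)^{1/4}$, up to logarithms, although the first dense sum-of-squares relaxation is exact. A random construction raises the exponent to $1/3$. Both gaps occur for programs of polynomial length. For quadratic $s_j$, the worst-case degree needed to reach a constant factor is $\sqrt n$, up to logarithms. For $s_j$ of large fixed degree $d$ and fixed $k\ge 2d$, the loss can be $m^{1/2-\epsilon}$, and it never exceeds $\sqrt m$.

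## 1 Introduction

Rigorous analysis of a floating point program attaches an error variable to each rounding. The first-order error is then a polynomial
$$l'(x,e)=\sum_{j=1}^m s_j(x)\,e_j$$
in the inputs $x$ and the scaled errors $e$. Its maximum over a box is $\lambda=\max_x\sum_j|s_j(x)|$. Since $m$ is usually much larger than the number $n$ of inputs, general methods of polynomial optimization are expensive here.

The tools `Real2Float` [2] and `FPKriSten` [1] avoid this cost in the same way. They prove $\lambda\le t$ by an identity
$$t-l'(x,e)=\sum_{j=1}^m\phi_j(x,e_j), \tag{1}$$
where each $\phi_j$ is nonnegative on the box. The first tool establishes nonnegativity by semidefinite programming (SDP), the second by linear programming (LP). At fixed degree, the number of unknowns is linear in $m$ and polynomial in $n$. Magron, Rocca and Dang [1, Theorem 7] prove a convergence rate for their LP hierarchy, but it starts at degrees proportional to $n$.

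One may hope for good guarantees at low degree through a finer analysis, or through a stronger Positivstellensatz for the $\phi_j$. This paper measures how much such improvements can bring. We allow *arbitrary* nonnegative polynomials in (1), and show that the splitting alone can cost a polynomial factor.

### 1.1 Overview

Let $\rho_k$ be the best bound obtained by majorizing each $|s_j|$ with a polynomial of degree at most $k$ and maximizing the sum. No identity (1) of degree $k$ proves a bound below $\rho_k$. The value $\rho_0=\sum_j\max|s_j|$ is the *termwise bound*. In the introductory example of [1], $\rho_0=2.25$ and $\lambda=2$.

Our basic example uses the Walsh characters $\chi_g(i)=(-1)^{g\cdot i}$ on a binary vector space with $D$ elements. For $w=(u,v)\in\mathbb R^D\times\mathbb R^D$, put
$$a_{g,h}(w)=\frac1{D^2}\sum_i\chi_g(i)\,u_i\,v_{i+h}. \tag{2}$$
The input consists of $B$ vectors of length $2D$. We apply a Walsh transform across these vectors, and evaluate all the forms (2) on each of the $B$ results.

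When $D$ is a power of four, $\lambda=\sqrt D$, and a dense sum-of-squares identity of degree four proves it. The elementary majorant $|a_{g,h}(w)|\le |w|^2/(2D^2)$ gives $\rho_2\le D$. We show that
$$\rho_k\ge \frac{D}{160\ln (4n)}\qquad\text{as long as}\qquad B\ge Dk^2\ln(4n).$$
Over this whole range of degrees, no sparse hierarchy improves on the elementary bound by more than a logarithmic factor.

Informally, the reason is as follows. The $B$ transformed vectors share one Euclidean budget. Each of them can be large, so each majorant must stay under control on a large region. Most of them are small, however, and at that scale a bounded polynomial of low degree behaves like a quadratic one.

### 1.2 Related Works

The reduction of roundoff analysis to $l'$ is used in [1], [2], [3]. Correlatively sparse relaxations and their convergence are due to [4], [5], [6], and to [7] in the LP case. Korda, Magron and Ríos-Zertuche [8] prove convergence rates for sparse SDP hierarchies. Nie, Qu, Tang and Zhang [9] characterize their exactness. They isolate the existence of a splitting into nonnegative polynomials as a necessary condition, and show that it can fail. Our subject is the quantitative cost of this splitting, as a ratio growing with the dimension.

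Degree lower bounds for dense certificates on the hypercube appear in [10], and optimal rates are announced in [11]. Those results fix the instance and let the degree grow. They concern sums of squares, whereas ours hold for all nonnegative polynomials.

The closest precedent is the matrix cube relaxation of Ben-Tal and Nemirovski [12]. It majorizes absolute values of quadratic forms by quadratic forms, and their bound on its loss is sharp [13]. It corresponds to $k=2$ on a Euclidean ball. We show that gaps of this kind persist on a box up to degree almost $\sqrt n$. In robust optimization, our majorants would be called polynomial decision rules. Bertsimas and Goyal [14] prove a gap $m^{1/2-\epsilon}$ for affine rules on specially chosen uncertainty sets. Our bound with this exponent holds on a box, for every fixed degree.

Several ingredients are borrowed:

- Families of unrelated orthonormal bases are a known source of gaps in quantum steering [15].
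- Interpolation at perfect squares is the device behind Špalek's dual polynomial [16].
- Sparse forms with random signs go back to Dixon [17], and our norm estimate follows the discrepancy method of [18].
- Theorem 4 combines Jackson kernels [19] with a spectral splitting of quadratic forms, in the spirit of [20]. The dyadic form of the splitting was suggested by quantum mean estimation [21].

### 1.3 Key Contributions

All results concern the linear part of the error on a box. Logarithmic factors are omitted in this summary.

- We give explicit quadratic families with $\rho_k\gtrsim(n/k^2)^{1/4}\lambda$, for which the first dense SDP relaxation is exact (Theorem 1). Random quadratic families reach $(n/k^2)^{1/3}\lambda$ (Theorem 2).
- For quadratic families, we show that degree about $\sqrt n$ is necessary in the worst case, and always sufficient, for $\rho_k$ to be within a constant factor of $\lambda$ (Corollary 2). Sufficiency concerns the existence of the splitting, not its certification by LP or SDP.
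- Every family of degree $d$ satisfies $\rho_{2d}\le\sqrt{\lambda\rho_0}\le\sqrt m\,\lambda$. We show that no fixed degree improves the first exponent, already for $d=2$, or the second uniformly in $d$ (Corollary 3).
- We realize the gaps in $n$ by programs of polynomial length in which every operation is rounded (Section 5).

Section 2 fixes the setting. Sections 3 and 4 prove the lower and upper bounds, and Section 5 applies them to programs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We set $L=\ln(4n)$.

A set of size $B=2^r$ is identified with $\mathbb F_2^r$. The Walsh transform of scalars or vectors $(x_a)_{a\in\mathbb F_2^r}$ and Parseval's identity read
$$\hat x_b=\frac1B\sum_a\chi_b(a)x_a,\qquad \sum_b|\hat x_b|^2=\frac1B\sum_a|x_a|^2. \tag{3}$$

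### 2.1 Roundoff Errors

In the simple rounding model of [1], each input, constant and operation result is multiplied by its own factor $1+\varepsilon e_j$, with $|e_j|\le1$. The part of the error that is linear in $e$ is $\varepsilon l'(x,e)$. After an affine change of variables, the domain is $X\times E=[-1,1]^n\times[-1,1]^m$. A *family of degree $d$* is a tuple $(s_1,\dots,s_m)$ of polynomials of degree at most $d$, not all zero.

We use two reference methods. A *dense Putinar certificate of degree four* writes $t-l'$ as a combination of $1$, $1-x_i^2$ and $1-e_j^2$ with sum-of-squares multipliers, each product having degree at most four. For quadratic $s_j$, this is the first level of the dense SDP hierarchy.

The Bernstein method `FPBern` [1, Proposition 1] returns the maximum over $\alpha$ of $\sum_j|b_\alpha^{(s_j)}|$, where the $b_\alpha^{(s_j)}$ are Bernstein coefficients. For multilinear $s_j$ it is exact at multi-degree $(1,\dots,1)$. Indeed, the coefficients are then the values at the vertices, and $\sum_j|s_j|$ is convex in each variable.

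### 2.2 Sparse Certificates

**Definition 1.** For $k\ge0$, let
$$\rho_k=\inf\Big\{\max_X\sum_jp_j\ :\ \deg p_j\le k,\ \ p_j\ge|s_j|\text{ on }X\Big\}.$$
A *certificate of degree $k$ and width $r\ge1$* for $t$ is an identity $t-l'=\sum_i\phi_i$ in which each polynomial $\phi_i$ is nonnegative on $X\times E$, has degree at most $k$ in $x$, and depends on at most $r$ error variables.

Clearly $\lambda\le\rho_{k+1}\le\rho_k\le\rho_0\le m\lambda$. With the sparsity pattern of [1, Lemma 1], sparse Krivine-Stengle, Putinar and Schmüdgen certificates all have width one. A dense Krivine-Stengle certificate of order $k$ has width $k$.

**Lemma 1.** *If $t$ has a certificate of degree $k$ and width $r$, then $t\ge\rho_k/r$. For a family of degree $d\le k$, every $t>\rho_k$ has a certificate of degree $k$ and width one.*

*Proof.* Let $e$ be uniform on $\{-1,1\}^m$. Let $p_j(x)$ be the sum of $\mathbb E\,\phi_i(x,e)$ over those $\phi_i$ that depend on $e_j$. We have $s_j=-\sum_i\mathbb E[e_j\phi_i]$, and the other $\phi_i$ contribute zero. Hence $|s_j|\le p_j$ on $X$. Moreover $\sum_jp_j\le r\sum_i\mathbb E\,\phi_i=rt$.

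Conversely, given majorants with $\sum_jp_j\le t$, use the summands $p_j-e_js_j$ and $t-\sum_jp_j$. ∎

**Definition 2.** A *$k$-witness* consists of finite nonnegative measures $\mu,\mu_1,\dots,\mu_m$ on $X$ such that $\mu(X)\le1$ and
$$\int p\,d\mu_j\le\int p\,d\mu \tag{4}$$
for every $j$ and every polynomial $p$ of degree at most $k$ that is nonnegative on $X$. Its *value* is $\sum_j\int|s_j|\,d\mu_j$.

The value of a $k$-witness is at most $\rho_k$. Indeed, any majorants satisfy
$$\sum_j\int|s_j|\,d\mu_j\le\sum_j\int p_j\,d\mu_j\le\int\sum_jp_j\,d\mu\le\max_X\sum_jp_j.$$

### 2.3 Probabilistic Inequalities

The following facts are standard [22], [23].

**Property 1 (Bernstein).** Let $Y$ be a sum of independent centered variables bounded by $K$, with $\operatorname{Var}Y\le v$. Then $\mathbb P(|Y|>t)\le2\exp\big(-t^2/(2v+2Kt/3)\big)$.

**Property 2 (Chernoff).** Let $Y$ be a sum of independent Bernoulli variables. Then $\mathbb P(Y\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EY$, and $\mathbb P(Y\le\mathbb EY/2)\le \exp(-\mathbb EY/8)$.

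**Property 3 (Hoeffding, Khintchine).** For a uniform sign vector $\sigma$, one has $\mathbb P(|\langle a,\sigma\rangle|>t|a|)\le2\exp(-t^2/2)$ and $\mathbb E|\langle a,\sigma\rangle|\ge|a|/\sqrt3$.

**Property 4 (Sphere).** For $\theta$ uniform on the unit sphere of $\mathbb R^D$, one has $\mathbb E\exp\langle a,\theta\rangle\le\exp(|a|^2/(2D))$. The sphere contains a set $\mathcal N$ of at most $9^D$ points such that $\|M\|\le2\max_{z,u\in\mathcal N}z^TMu$ for all $D\times D$ matrices $M$.

## 3 Lower Bounds for All Sparse Certificates

### 3.1 From Few Moments to High Degree

Call a probability measure *symmetric* if it is invariant under $w\mapsto-w$. The next lemma turns equality of a few moments into an inequality for polynomials of high degree.

**Lemma 2.** *Let $K,q\ge1$ be integers and $0\le\tau\le1$. Let $\nu_1,\dots,\nu_G$ be symmetric probability measures on $[-1,1]^N$ with the same moments of degree less than $2q$, and let $\bar\nu$ be their average. If $p$ has degree at most $2K$ and is nonnegative on $[-K,K]^N$, then for each $g$,*
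$$\mathbb E_{\nu_g}p(\tau w)\le\mathbb E_{\bar\nu}\,p(\tau w)+2G\tau^{2q}\sum_{i=1}^Ki^{-2q}\,\mathbb E_{\bar\nu}\,p(iw).$$

*Proof.* Put $F(t)=\mathbb E_{\nu_g}p(tw)$ and $H(t)=\mathbb E_{\bar\nu}\,p(tw)$. These polynomials are even, and their coefficients agree below degree $2q$. Thus $F(t)-H(t)=t^{2q}W(t^2)$ with $\deg W\le K-1$.

Interpolate $W$ at $1^2,\dots,K^2$. Since $0\le\tau^2\le1$, the Lagrange coefficients at $\tau^2$ satisfy
$$\prod_{j\ne i}\frac{|j^2-\tau^2|}{|j^2-i^2|}\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(K!)^2}{(K-i)!\,(K+i)!}\le2.$$
Therefore
$$|F(\tau)-H(\tau)|\le2\tau^{2q}\sum_{i=1}^Ki^{-2q}\,|F(i)-H(i)|.$$
Finally, $\nu_g\le G\bar\nu$ and $p\ge0$ give $0\le F(i)\le GH(i)$. Hence $|F(i)-H(i)|\le GH(i)$. ∎

**Definition 3.** A *seed* consists of quadratic forms $a_{g,h}$ on $\mathbb R^N$, where $g$ takes $G$ values, and symmetric probability measures $\nu_g$ on $[-1,1]^N$. The $\nu_g$ must have the same second moments, and $\sum_h|a_{g,h}|\ge1$ must hold on the support of $\nu_g$.

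Let $B$ be a power of two and $n=BN$. View $x\in X$ as $B$ vectors of length $N$. The *lift* of the seed is the family
$$s_{b,g,h}(x)=a_{g,h}(\hat x_b).$$
By (3), $\sum_b|\hat x_b|^2\le N$ on $X$.

**Proposition 1.** *If $k\ge1$ and $B\ge Gk^2L$, the lift has a $k$-witness of value at least $G/(160L)$.*

*Proof.* Set $\tau=G^{-1/2}$, $V=B/G$ and $T=\sqrt{VL}$. The hypothesis gives $k\le T$ and $kT\le V$. Let $R$ have the law
$$\frac1Z\Big(\delta_\tau+\frac2G\sum_{i=1}^ki^{-4}\delta_i\Big),$$
where $Z$ normalizes the mass. Then
$$1\le Z\le1+2\zeta(4)<3.2,\qquad \mathbb ER^2\le\frac{1+2\zeta(2)}{G}<\frac{4.3}{G}.$$
Let $y=Rw$, with $w\sim\bar\nu$ independent of $R$. Odd moments of the $\nu_g$ vanish, so Lemma 2 applies with $q=2$ and $K=k$. It gives
$$\mathbb E_{\nu_g}p(\tau w)\le Z\,\mathbb E\,p(y) \tag{5}$$
for every $p$ of degree at most $k$ that is nonnegative on $[-k,k]^N$.

Take $B$ independent copies $y_b$ of $y$. Define a random point $x\in\mathbb R^n$ by
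$$x_a=\frac1{5T}\sum_b\chi_b(a)\,y_b,\qquad\text{so that}\qquad\hat x_b=\frac{y_b}{5T}.$$
Let $\mu$ be the restriction of its law to $X$.

Let $\mathcal E_b$ be the event that all $n$ coordinates of the vectors $\sum_{b'\ne b}\chi_{b'}(a)y_{b'}$ have modulus at most $4T$. This event does not depend on $y_b$. Each coordinate is a sum of independent centered variables bounded by $k$, with variance at most $4.3V$. By Property 1,
$$1-\mathbb P(\mathcal E_b)\le2n\exp\Big(-\frac{16VL}{8.6V+8V/3}\Big)\le2n\exp(-L)=\frac12.$$
On $\mathcal E_b$, the point $x$ lies in $X$ for *every* value of $y_b$ in $[-k,k]^N$.

Now replace $y_b$ by $\tau w$, with an independent $w\sim\nu_g$, and call the resulting point $x'$. For all $h$, define
$$\mu_{b,g,h}(A)=Z^{-1}\,\mathbb P(\mathcal E_b\text{ and }x'\in A).$$
Let $p\ge0$ on $X$ have degree at most $k$. Fix $(y_{b'})_{b'\ne b}$ in $\mathcal E_b$, and apply (5) to $p(x)$ as a polynomial in $y_b$. Integration over $\mathcal E_b$ yields
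$$\int p\,d\mu_{b,g,h}\le\mathbb E[\mathbf 1_{\mathcal E_b}\,p(x)]\le\int p\,d\mu,$$
which is (4).

By homogeneity, $\sum_h|s_{b,g,h}(x')|\ge\tau^2/(25T^2)$. The value of the witness is therefore at least
$$BG\cdot\frac1{2Z}\cdot\frac{\tau^2}{25VL}=\frac G{50ZL}\ge\frac G{160L}.\qquad∎$$

### 3.2 An Explicit Family with an Exact Dense Certificate

**Theorem 1.** *Let $n$ be a power of two and $1\le k\le\sqrt{n/(2L)}$. There is an explicit family of $m\le n^{3/2}$ bilinear forms in $n$ inputs such that $\lambda-l'$ has a dense Putinar certificate of degree four, and*
$$\rho_k\ge c\,(n/k^2)^{1/4}L^{-5/4}\,\lambda.$$

*Proof.* Let $D$ be the largest power of four with $2D^2k^2L\le n$. Take $G=D$, $N=2D$, $B=n/(2D)$, and the forms (2).

Let $\nu_g$ be the law of $(\sigma\chi_\alpha,\sigma'\chi_{\alpha+g})$, where the index $\alpha$ and the signs $\sigma,\sigma'$ are uniform and independent. Its second moment matrix is the identity. On its support, $|a_{g,h}|=1/D$ for each of the $D$ values of $h$. This is a seed, and $B\ge Gk^2L$. Its lift has $m=nD/2$ members, and Proposition 1 gives $\rho_k\ge D/(160L)$.

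To bound $\lambda$, write $\hat x_b=(u_b,v_b)$ and define matrices $M_b$ by
$$(M_b)_{i,i+h}=D^{-3/2}\sum_g\chi_g(i)\,e_{b,g,h}.$$
Then $\sqrt D\,l'=\sum_bu_b^TM_bv_b$ and $\|M_b\|_F^2=D^{-2}\sum_{g,h}e_{b,g,h}^2$. Expanding and using (3), we obtain
$$\begin{aligned}2\sqrt D\,(\sqrt D-l')={}&\sum_b|u_b-M_bv_b|^2+\sum_b\big(\|M_b\|_F^2|v_b|^2-|M_bv_b|^2\big)\\&+\sum_{b,g,h}\frac{|v_b|^2}{D^2}(1-e_{b,g,h}^2)+\frac1B\sum_{i=1}^n(1-x_i^2),\end{aligned}$$
where the last sum runs over the scalar inputs. The second sum is a sum of squares, by Lagrange's identity applied to each row of $M_b$. This is a dense Putinar certificate of degree four for $\lambda\le\sqrt D$.

To see that equality holds, split the index $i$ into two halves $(i',i'')$ and put $u_i=(-1)^{i'\cdot i''}$ and $v_i=1$. Then $|\sum_i\chi_g(i)u_i|=\sqrt D$ for all $g$. If all $B$ input vectors equal $(u,v)$, then $\hat x_0=(u,v)$ and $\sum_{g,h}|s_{0,g,h}|=\sqrt D$.

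Hence $\rho_k/\lambda\ge\sqrt D/(160L)$. The choice of $D$ gives $\sqrt D\ge\frac12\big(n/(2k^2L)\big)^{1/4}$. ∎

### 3.3 A Larger Gap from Random Bases

**Lemma 3.** *Let $D=G^2$ and $\omega^2=2\ln(8GD^2)$. There are orthogonal $D\times D$ matrices $O_1,\dots,O_G$, with entries of modulus at most $\omega/\sqrt D$, and a number $\Gamma\le C\ln(2G)$ such that*
$$\sum_g\|O_gu\|_4^2\le2\Gamma|u|^2\qquad\text{for all }u\in\mathbb R^D.$$

*Proof.* Choose the $O_g$ independently from the Haar measure. By Property 4, the bound on the entries fails with probability at most $2GD^2\exp(-\omega^2/2)=1/4$.

Stack the $O_g$, and let $M$ be the submatrix formed by a fixed set of $D$ rows. For a fixed unit vector $u$, the vectors $O_gu$ are independent and uniform on the sphere. Property 4 thus gives $\mathbb P(z^TMu>t)\le\exp(-Dt^2/2)$ for each unit vector $z$.

There are at most $(3G)^D$ sets of rows and $81^D$ pairs $(z,u)\in\mathcal N^2$. Take $t^2=2\ln(243G)+4$. With probability at least $1-\exp(-2D)$, every such submatrix satisfies $\|M\|^2\le\Gamma:=4t^2$. Fix matrices with both properties.

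Let $|u|=1$. The $D$ largest of the numbers $(O_gu)_i^2$ have sum at most $\Gamma$, so each remaining one is at most $\Gamma/D$. In each basis, the remaining coordinates then have fourth powers summing to at most $\Gamma/D$. Therefore
$$\sum_g\|O_gu\|_4^2\le\Gamma+G\sqrt{\Gamma/D}\le2\Gamma.\qquad∎$$

**Theorem 2.** *Let $n$ be a power of two and $1\le k\le\sqrt{n/(2L)}$. There is a family of $m\le n^{4/3}$ bilinear forms in $n$ inputs satisfying both*
$$\rho_k\ge c\,(n/k^2)^{1/3}L^{-10/3}\,\lambda\qquad\text{and}\qquad\rho_k\ge\frac{c}{kL^3}\sqrt{\lambda\rho_0}.$$

*Proof.* Let $G$ be the largest power of two with $2G^3k^2L\le n$. Put $D=G^2$, $N=2D$ and $B=n/(2D)$, so that $Gk^2L\le B<8Gk^2L$. With the matrices of Lemma 3, define for each of the $D$ characters $\chi_h$
$$a_{g,h}(u,v)=\frac{\omega^2}{D^2}\sum_i\chi_h(i)\,(O_gu)_i\,(O_gv)_i.$$
Let $\nu_g$ be the law of $\frac{\sqrt D}\omega(\sigma o,\sigma'o)$, where $o$ is a uniform row of $O_g$ and $\sigma,\sigma'$ are independent uniform signs. It is supported in $[-1,1]^N$ and has second moment matrix $\omega^{-2}I$. On its support, $|a_{g,h}|=1/D$. This is a seed. Its lift has $m=nG/2$ members and a $k$-witness of value at least $G/(160L)$.

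By the Cauchy-Schwarz inequality and Parseval's identity,
$$\sum_h|a_{g,h}(u,v)|\le\frac{\omega^2}D\Big(\sum_i(O_gu)_i^2(O_gv)_i^2\Big)^{1/2}\le\frac{\omega^2}{2D}\big(\|O_gu\|_4^2+\|O_gv\|_4^2\big).$$
Sum over $g$ using Lemma 3, then over $b$ using $\sum_b|\hat x_b|^2\le2D$. This gives $\lambda\le2\omega^2\Gamma\le CL^2$. The first inequality follows, since $G\ge\frac12\big(n/(2k^2L)\big)^{1/3}$.

Each member of the lift is bounded on $X$ by $\omega^2|\hat x_b|^2/(2D^2)\le\omega^2/D$. Thus $\rho_0\le BG\omega^2\le CG^2k^2L^2$. So $\sqrt{\lambda\rho_0}\le CGkL^2$, which gives the second inequality. ∎

**Corollary 1.** *For $n,k$ as in Theorem 2 and $r\ge1$, there is a family of multilinear forms of degree $2r$ in $rn$ inputs with*
$$\rho_k\ge\big(c\,(n/k^2)^{1/3}L^{-10/3}\big)^r\lambda.$$

*Proof.* Take all products $s_{j_1}(x^1)\cdots s_{j_r}(x^r)$ over $r$ disjoint groups of inputs. This raises $\lambda$ to the power $r$. The measures $\mu^{\otimes r}$ and $\mu_{j_1}\otimes\dots\otimes\mu_{j_r}$ form a $k$-witness, by applying (4) to one group at a time. Its value is the $r$-th power of the original value. ∎

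### 3.4 Dependence on the Number of Error Variables

**Theorem 3.** *Fix $d\ge3$. For every sufficiently large power of two $m$, there are $m$ multilinear forms of degree $d$ in $n=dm$ inputs such that, for all $k\ge1$,*
$$\rho_k\ge c_d\,k^{-d}(\ln m)^{-2-d/2}\;m^{\frac12-\frac1{2d-2}}\;\lambda,$$
*where $c_d>0$ depends only on $d$.*

*Proof.* Constants in this proof may depend on $d$. Let $I$ be the binary space with $m$ elements. Split $x$ into $x^1,\dots,x^d\in[-1,1]^I$. By (3), each Walsh transform $\hat x^r$ has Euclidean norm at most one. Put
$$s_j(x)=\sum_{\mathbf i\in I^d}\xi_{j,\mathbf i}\;\hat x^1_{i_1}\cdots\hat x^d_{i_d}.$$
The coefficients are independent. Each takes the values $1$ and $-1$ with probability $1/(2m^2)$ apiece, and is zero otherwise. Let $\mathcal C_j\subseteq I^d$ be the support of $\xi_{j,\cdot}$.

*Step 1: choice of the coefficients.* Consider a nonempty product set $A=A_1\times\dots\times A_d$. Let $a$ be its largest side and $b$ the product of its other sides. Put $M(A)=\sum_j|\mathcal C_j\cap A|$, which has mean $ab/m$. With probability tending to one, the following statements all hold.

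1. For all $A$, $M(A)\le\max\{6ab/m,\ Ca\ln m\}$.
2. For all $A$, $M(A)\le Cb\ln m$.
3. Each $\mathcal C_j$ has at least $m^{d-2}/2$ points, and at most $C\ln m$ in each axis-parallel plane.
4. For all $A$, all signs $\sigma^r\in\{-1,1\}^{A_r}$ and all $e\in\{-1,1\}^m$, the sum
$$Y=\sum_j\sum_{\mathbf i\in A}e_j\,\xi_{j,\mathbf i}\,\sigma^1_{i_1}\cdots\sigma^d_{i_d}$$
satisfies $|Y|\le C\sqrt{m\,M(A)}$.

The first three follow from Property 2 and union bounds. For the first, at most $m^{da}$ product sets have largest side $a$. For the second, $M$ has mean one on each axis-parallel line, and $b$ such lines cover $A$. For the third, $|\mathcal C_j|$ has mean $m^{d-2}$, and its part in a plane has mean one. For the fourth, condition on the supports and apply Property 3 to each of the at most $3^{dm}2^m$ choices. Fix coefficients with these four properties.

*Step 2: the true bound.* If $M(A)\le6ab/m$, statement 4 gives $|Y|\le C\sqrt{ab}$. Otherwise, statements 1 and 2 give
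$$|Y|\le M(A)\le C\min(a,b)\ln m\le C\sqrt{ab}\,\ln m.$$
Call a unit vector *flat* if its nonzero entries have equal modulus. We have shown that the $d$-linear form with coefficients $\sum_je_j\xi_{j,\mathbf i}$ is bounded by $C\ln m$ on flat vectors.

Let $|u|\le1$, with sorted moduli $u_1^*\ge\dots\ge u_m^*$, and put $u_{m+1}^*=0$. Then $u$ is a combination of flat vectors with coefficients $\sqrt i\,(u_i^*-u_{i+1}^*)\ge0$. By the Cauchy-Schwarz inequality, their sum is
$$\sum_iu_i^*\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\ln m}.$$
By multilinearity, $\lambda\le C(\ln m)^{1+d/2}$.

*Step 3: measures with equal moments.* Let $f_j=m^2\mathbf 1_{\mathcal C_j}$. For $S\subseteq\{1,\dots,d\}$, let $P_S$ average over the coordinates outside $S$. The orthogonal projection onto the span of the functions of at most $d-2$ coordinates is
$$\Pi=\sum_{|T|\le d-2}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}P_S.$$
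By statement 3, $0\le P_Sf_j\le C\ln m$ when $|S|\le d-2$. So $|\Pi f_j|\le U:=3^dC\ln m$. It follows that
$$\psi_j=1+\frac{f_j-\Pi f_j}U\ \ge\ \frac{f_j}U$$
is a probability density with respect to the uniform law on $I^d$. All its marginals on $d-2$ coordinates are uniform.

Let $\nu_j$ be the law of $x=(\sigma_1\chi_{i_1},\dots,\sigma_d\chi_{i_d})$, where $\mathbf i$ has density $\psi_j$ and the $\sigma_r$ are independent uniform signs. At this point $|s_j(x)|=\mathbf 1_{\mathcal C_j}(\mathbf i)$. Statement 3 therefore gives $\mathbb E_{\nu_j}|s_j|\ge1/(2U)$.

The $\nu_j$ are symmetric. A monomial of odd degree in some $x^r$ has mean zero. Any other monomial of degree less than $2d-2$ involves at most $d-2$ of the $x^r$. Thus the $\nu_j$ have the same moments of degree less than $2d-2$.

*Step 4: the witness.* Put $q=d-1$ and $\tau=m^{-1/(2q)}$. Let $R$ have the law $Z^{-1}\big(\delta_\tau+2\sum_{i\le k}i^{-2q}\delta_i\big)$, where $Z<3.2$ normalizes the mass. Let $\mu$ be the law of $Rx/k$ for an independent $x\sim\bar\nu$. Let $\mu_j$ be $Z^{-1}$ times the law of $\tau x/k$ for $x\sim\nu_j$.

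Lemma 2, applied to $p(\cdot/k)$ with $G=m$ and $K=k$, gives (4). Hence
$$\rho_k\ge\frac m{2ZU}\Big(\frac\tau k\Big)^d=\frac{m^{\frac12-\frac1{2d-2}}}{2ZU\,k^d}.$$
Together with Step 2, this proves the theorem. ∎

## 4 Matching Upper Bounds

### 4.1 Fixed Degree

**Proposition 2.** *Every family of degree $d$ satisfies $\rho_{2d}\le\sqrt{\lambda\rho_0}\le\sqrt m\,\lambda$.*

*Proof.* Discard the zero polynomials. Let $M_j=\max_X|s_j|$ and $\theta=\sqrt{\lambda/\rho_0}$. The polynomial $p_j=\frac12\big(\theta M_j+s_j^2/(\theta M_j)\big)$ majorizes $|s_j|$. Since $s_j^2\le M_j|s_j|$ on $X$, we get $\sum_jp_j\le\frac12(\theta\rho_0+\lambda/\theta)=\sqrt{\lambda\rho_0}$. Finally, $\rho_0\le m\lambda$. ∎

**Remark 1.** Unbounded gaps at degrees $k\ge2$ require nonlinear $s_j$. For nonzero affine $s_j$, Grothendieck's factorization theorem [24] gives positive weights $\alpha_j$ with sum one and $\sum_js_j^2/\alpha_j\le\Lambda^2$ on $X$. Here $\Lambda=K_G\lambda$, and $K_G<1.79$ is Grothendieck's constant. The majorants $\frac12\big(\Lambda\alpha_j+s_j^2/(\Lambda\alpha_j)\big)$ then give $\rho_2\le K_G\lambda$.

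### 4.2 Convergence Rate for Quadratic Families

**Theorem 4.** *Every family of degree two on $[-1,1]^n$ satisfies $\rho_0\le18(n+1)\lambda$. For all $k\ge2$, it also satisfies*
$$\rho_k\le(1+C\eta+C\eta^2)\,\lambda,\qquad\eta=\frac{\sqrt n\,\ln k}k.$$

*Proof.* Write $s_j(x)=z^TA_jz$, with $z=(x,1)$ and $A_j$ symmetric.

*Step 1: sums controlled by $\lambda$.* Evaluate the family at $0$ and $\pm x$. This shows that the vectors of constant, linear and quadratic parts of $(s_j)$ have $\ell_1$ norms at most $\lambda$, $\lambda$ and $2\lambda$ on $X$. The polarization identity $Q(x,x')=Q(\frac{x+x'}2)-Q(\frac{x-x'}2)$ then gives
$$\sum_j|y^TA_jy'|\le6\lambda\qquad\text{for all }y,y'\in[-1,1]^{n+1}.$$
Average over sign vectors $y'$ and use Property 3. This gives the first inequality in
$$\sum_j|A_jy|\le6\sqrt3\,\lambda,\qquad\sum_j\|A_j\|\le18\lambda. \tag{6}$$
For the second, average the first over sign vectors $y$, and use $\mathbb E|A_jy|\ge\mathbb E|v^TA_jy|\ge|A_jv|/\sqrt3$ for every unit vector $v$. Since $|s_j|\le(n+1)\|A_j\|$ on $X$, the bound on $\rho_0$ follows. It also proves the second claim for bounded $k$.

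*Step 2: an unbiased kernel.* For an integer $K\ge1$, let $\varphi\in[-\pi,\pi]$ have density proportional to $\big(\sin(K\varphi/2)/\sin(\varphi/2)\big)^6$. This function is an even trigonometric polynomial of degree less than $3K$. Its integral is at least $cK^5$, and it is at most $C\min(K^6,\varphi^{-6})$. Thus $\mathbb E\varphi^2\le CK^{-2}$ and $\mathbb E\varphi^4\le CK^{-4}$. We take $K$ large enough that $\gamma=\mathbb E\cos\varphi\ge1/2$.

For $\beta=(1-\cos\theta)/2\in[0,1]$, put $\tilde\beta=\big(1-\gamma^{-1}\cos(\theta+\varphi)\big)/2$. Then $\mathbb E\tilde\beta=\beta$. Since $\sin^2\theta\le4\beta$,
$$\operatorname{Var}\tilde\beta\le\operatorname{Var}(\cos\varphi)+\sin^2\theta\;\mathbb E\sin^2\varphi\le C(\beta K^{-2}+K^{-4}). \tag{7}$$

*Step 3: one majorant.* Fix $s=z^TAz$ with $A\ne0$. Put $J=\lceil\log_2K\rceil$ and $a_i=2^{-i}\|A\|$. Group the eigenvalues of $A$ by sign and by modulus, using the intervals $(a_i/2,a_i]$ for $0\le i<J$, and $(0,a_J]$. This writes $A=\sum_{i=0}^J(A_i^+-A_i^-)$ with $0\preceq A_i^\pm\preceq a_iI$. For $x\in X$,
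$$\beta_i^\pm=\frac{z^TA_i^\pm z}{(n+1)a_i}\in[0,1],\qquad s=(n+1)\sum_ia_i(\beta_i^+-\beta_i^-).$$
Replace each $\beta_i^\pm$ by an independent $\tilde\beta_i^\pm$, call the result $\tilde s$, and put $p=\mathbb E|\tilde s|$.

As a function of the angles $\theta_i^\pm$, $p$ is a convolution with a product of the kernels, and it is even in each angle. It is therefore a polynomial of degree at most $3K$ in each $\beta_i^\pm$. So $p$ is a polynomial in $x$ of degree at most $12K(J+1)$. Since $\mathbb E\tilde s=s$,
$$|s|\le p\le|s|+\sqrt{\operatorname{Var}\tilde s}.$$
For $i<J$ we have $a_iA_i^\pm\preceq2(A_i^\pm)^2$, and also $a_J\le\|A\|/K$. Hence
$$\sum_ia_i^2(\beta_i^++\beta_i^-)\le\frac{2|Az|^2}{n+1}+\frac{2\|A\|^2}{K^2}.$$
Combining this with (7) and $\sum_ia_i^2\le\frac43\|A\|^2$, we get
$$p\le|s|+C\Big(\frac{\sqrt n}K|Az|+\frac n{K^2}\|A\|\Big).$$

Sum these majorants over $j$ and use (6). For large $k$, we can choose $K\ge ck/\ln k$ with $12K(J+1)\le k$, which gives the claim. ∎

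### 4.3 Sharp Statements

**Corollary 2.** *Fix $\kappa>1$. Let $k_\kappa(n)$ be the least $k$ such that $\rho_k\le\kappa\lambda$ for every family of degree two on $[-1,1]^n$. There are $c_\kappa,C_\kappa>0$ such that, for large $n$,*
$$c_\kappa\frac{\sqrt n}{(\ln n)^{5/2}}\le k_\kappa(n)\le C_\kappa\sqrt n\,\ln n.$$

*Proof.* The upper bound follows from Theorem 4. Unused inputs change neither $\lambda$ nor $\rho_k$, so for the lower bound we may assume that $n$ is a power of two. Apply Theorem 1 with $k=\lfloor c'\kappa^{-2}\sqrt n\,L^{-5/2}\rfloor$. For a small enough constant $c'$, it gives $\rho_k>\kappa\lambda$. ∎

**Corollary 3.** *Fix $0\le\theta<1/2$.*

1. *For each fixed $k$, the ratio $\rho_k/(\lambda^{1-\theta}\rho_0^\theta)$ is unbounded over families of degree two.*
2. *There is a degree $d$ such that, for each fixed $k$, the ratio $\rho_k/(m^\theta\lambda)$ is unbounded over families of degree $d$.*

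*For $\theta=1/2$, both ratios are at most one as soon as $k$ is at least twice the degree of the family.*

*Proof.* We may assume $k\ge1$. The families of Theorem 2 have $\rho_0/\lambda\ge\rho_k/\lambda\ge n^{1/3-o(1)}$. For them, the first ratio is at least $c(\rho_0/\lambda)^{1/2-\theta}/(kL^3)$, which tends to infinity. The second claim follows from Theorem 3 with $1/(2d-2)<1/2-\theta$. The last claim is Proposition 2. ∎

## 5 Programs and Results

### 5.1 Realization by Floating Point Programs

Any family arises from a program that computes the $s_j$ exactly, rounds each one once, and adds them exactly. We now treat the model of [1], in which everything is rounded. As in the generated benchmarks of [1], we add the same term repeatedly. A superscript $P$ refers to the family of error coefficients of a program $P$.

**Proposition 3.** *Fix $d\ge1$. Let $s_1,\dots,s_m$ be nonzero multilinear forms of degree $d$, and let $0<\delta\le1$. There are $W>0$ and a straight-line program $P$ with the same inputs, of length polynomial in $n$, $m$ and $1/\delta$, such that for all $k$,*
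$$W\lambda\le\lambda^P\le(1+\delta)W\lambda,\qquad\rho_k^P\ge W\rho_k,\qquad\rho_0^P\le(1+\delta)W\rho_0.$$
*The error coefficients of $P$ are multilinear forms of degree $d$. If $d=2$ and $\lambda$ has a dense Putinar certificate of degree four, then so does the bound $(1+\delta)W\lambda$ for $P$.*

*Proof.* The program evaluates each $s_j$ once, monomial by monomial. It adds $R\ge2$ copies of this value from left to right, and finally adds the $m$ totals.

The rounding of the $r$-th partial sum for $s_j$ has coefficient $rs_j$, for $2\le r\le R$. Put $W=\sum_{r=2}^Rr\ge R^2/2$. These roundings alone give $\lambda^P\ge W\lambda$. They also give $\rho_k^P\ge W\rho_k$: majorants of the $r|s_j|$ add up to a majorant of $W|s_j|$, and all other majorants are nonnegative.

The number $M$ of other error variables is polynomial in $n$ and $m$, and does not depend on $R$. By multilinearity, each has as its coefficient $R$ times a sum of some of the terms of $s_1,\dots,s_m$.

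The coefficient of a monomial $x^\alpha$ in $s_j$ is the average of $s_jx^\alpha$ over the vertices of $X$. So the coefficients of all the $s_j$ have moduli summing to at most $(n+1)^d\lambda$. The other error variables therefore contribute a polynomial whose coefficients have moduli summing to at most $RM(n+1)^d\lambda$. For $R=\lceil2M(n+1)^d/\delta\rceil$, this is at most $\delta W\lambda$. This proves the two upper bounds.

For the last claim, add the given certificates with weights $r=2,\dots,R$, each in its own error variables. Bound each remaining cubic monomial by the identity
$$2(1\pm abc)=(a\pm bc)^2+(1-a^2)+(1-b^2)+b^2(1-c^2).\qquad∎$$

### 5.2 Consequences for the Existing Methods

Fix $\kappa>1$ and $0<\delta\le1$. Apply Proposition 3 to the explicit family used in Corollary 2, with $2\kappa$ in place of $\kappa$. For large $n$, this gives a quadratic program of polynomial length with the behavior shown in Table 1.

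**Table 1.** Bounds on the linear error for this program.

| Method | Degree | Ratio to the true value |
|---|---|---|
| `FPBern` | multi-degree $(1,\dots,1)$ | $1$ |
| Dense Putinar relaxation | $4$ | at most $1+\delta$ |
| Any certificate of width one, including those of `FPKriSten` and `Real2Float` | at most $c_\kappa\sqrt n/(\ln n)^{5/2}$ | more than $\kappa$ |

In their standard formulations at degree $k$, the sparse LP has $m\binom{2n+2+k}{k}+1$ variables, and the sparse SDP has blocks of order $\binom{n+1+\lfloor k/2\rfloor}{\lfloor k/2\rfloor}$. Both therefore need size $\exp\big(\Omega_\kappa(\sqrt n/(\ln n)^{5/2})\big)$ to reach the factor $\kappa$. The dense SDP reaches $1+\delta$ with polynomial size.

Proposition 3 also transfers Theorem 2, Corollary 1 for fixed $r$, Corollary 2 and the first part of Corollary 3 to fully rounded programs. It increases the number of error variables polynomially. The sharp exponent in $m$ is thus a statement about families, and we do not claim it for the total number of roundings of such a program.

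## 6 Conclusion and Future Works

Treating error variables one at a time has a cost that no better nonnegativity certificate can remove. At a fixed degree of at least twice that of the family, the best general guarantee in terms of the true and termwise bounds is their geometric mean, up to logarithmic factors. For quadratic families, a constant factor requires degree about $\sqrt n$ in the worst case, and a splitting of about that degree always exists. These are asymptotic worst-case results, compatible with the accuracy observed on the small benchmarks of [1].

Two questions remain open. For quadratic families and fixed $k\ge4$, Theorem 2, Proposition 2 and Theorem 4 place the worst ratio $\rho_k/\lambda$ between $n^{1/3-o(1)}$ and $O(n^{1/2})$, and we have not determined the exponent. For families of fixed degree $d\ge3$, we do not know whether degree about $\sqrt n$ still suffices for a constant factor.
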